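# Robust Merging of Information via a Shortest Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent knows each of several information sources but not their correlation, and maximizes her worst-case expected payoff. For two states and finitely many sources, signals, and actions, de Oliveira, Ishii, and Lin showed that it is optimal to split her problem into comparisons of adjacent actions and to settle each comparison with one source. This paper gives a short, self-contained proof. Represent each signal profile by its pair of conditional probabilities, and let Nature choose the correlation that minimizes the total Euclidean length of these vectors. One perturbation and the triangle inequality show that, under this correlation, every choice between two actions can be made optimally from a single source. The proof does not use Blackwell's theorem, the lattice structure of experiments, or any minimax, duality, or separation theorem.

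## 1 Introduction

An engineer must decide whether to keep a bridge open, restrict its traffic, or close it. She has an ultrasonic inspection and a radiographic one. The error rates of each method are known, but nobody has measured how often the two miss the same crack. Which rule gives the best guarantee, whatever that correlation may be?

De Oliveira, Ishii, and Lin [2021], henceforth DIL, answer this question for two states and finitely many sources, signals, and actions. With two actions, it is optimal to follow the best source and disregard the others (their Theorem 1). With more actions, it is optimal to assign each comparison of adjacent undominated actions to the source that is best for it, and then assemble the recommendations (their Theorem 2, the main result).

The difficult half is the upper bound. It calls for one correlation structure that holds the agent down to her best single source in all the comparisons at once. DIL obtain it from the theory of comparison of experiments. They use the existence of a Blackwell supremum for two states and its description as a convex hull, which rest on Blackwell's theorem for dichotomies. They then use garblings to realize the supremum as a joint experiment, and the minimax theorem to identify its value with the agent's.

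The proof given here replaces that chain with one minimization: Nature picks the joint experiment of least Euclidean length. Fix a choice between two actions, and suppose that every source has a signal that leaves the choice unsettled. Nature can then pool two different posteriors at the profile made up of those signals, and repair the marginals one coordinate at a time. Pooling reduces length, which is a contradiction. So some source settles the choice alone.

That argument is Lemma 1. Together with a short calculation about mixed actions (Lemma 2), it proves both theorems in full, with no assumptions on supports or ties. The only background facts needed are the triangle inequality and the attainment of a minimum on a compact set.

Section 7 records two by-products, which the main proof does not use. One is the uniqueness statement that the authors' 2026 revision adds to Theorem 1, for full-support sources with a unique best one. The other is the two-state theory of comparison of experiments on which the original proof relied.

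## 2 Related Literature

The model, the theorems, the canonical decomposition, and the plan of using one worst-case experiment for all comparisons are due to DIL. The identity in Lemma 1 also follows from their results. What this paper contributes is its direct proof. DIL build on Blackwell [1953] and Bertschinger and Rauh [2014], and the lattice property can also be derived from Kertz and Rösler [1992]. The revision of their paper [de Oliveira, Ishii, and Lin, 2026] retains the route through the Blackwell supremum and the minimax theorem. Cheng and Börgers [2026] start from DIL's existence result and compute the least informative joint experiment for two binary signals.

Minimizing a convex measure of information over joint experiments with given marginals is the approach of Bertschinger et al. [2014], who use mutual information. The closest antecedent of my argument is Theorem 4.1 of Rauh, Schünemann, and Jost [2021]. For two states and two full-support sources, they show by first-order conditions that if such a minimizer is interior, then one source is sufficient for the pair. Lemma 1 allows boundary minimizers and any number of sources, and the source it selects can vary with the decision.

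Several ingredients are familiar from other settings. The objective used here is the arc length of the optimal ROC curve, studied as a divergence by Liu [2021]. That one strictly convex minimization can solve a whole family of problems is a theme of Fujishige [1980] and, more recently, Chan [2026]. Trading mass at one point for mass at two surrounding points is a standard variation in martingale transport [Beiglböck and Juillet, 2016]. Lemma 2 is the greedy solution of the fractional knapsack problem [Dantzig, 1957].

## 3 Model

The state is $\theta\in\{1,2\}$ and the action set $A$ is finite. As in DIL, utilities are weighted by the prior. An action is thus described by a vector $u(a)=(u(1,a),u(2,a))$, and $u$ extends linearly to mixed actions. Inequalities between vectors are coordinatewise.

An *experiment* $Q$ with finite signal set $Z$ assigns to each signal the vector
$$Q(z)=\big(Q(z|1),\,Q(z|2)\big)\in\mathbb R^2_+,$$
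and these vectors sum to $(1,1)$. The agent has $m$ sources, which are experiments $P_1,\dots,P_m$ with signal sets $Y_1,\dots,Y_m$. A *joint experiment* is an experiment $P$ on $\mathbf Y=Y_1\times\dots\times Y_m$ such that
$$\sum_{\mathbf y:\,y_j=s}P(\mathbf y)=P_j(s)\qquad\text{for all } j \text{ and all } s\in Y_j .$$
The set $\mathcal P=\mathcal P(P_1,\dots,P_m)$ of joint experiments is compact. It is nonempty because the signals can be drawn independently in each state.

A strategy is a map $\sigma:\mathbf Y\to\Delta(A)$. Its payoff against $P$ and the agent's value are
$$U(\sigma,P)=\sum_{\mathbf y}u(\sigma(\mathbf y))\cdot P(\mathbf y),\qquad 
V(P_1,\dots,P_m)=\max_\sigma\,\min_{P\in\mathcal P}U(\sigma,P).$$
A maximizer is called *robustly optimal*. Subtracting a fixed vector from every $u(a)$ shifts all payoffs by the same constant, so any one action may be normalized to pay $(0,0)$.

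For $d\in\mathbb R^2$, define
$$W(Q,d)=\sum_z\big(d\cdot Q(z)\big)^+,\qquad\text{where } r^+=\max\{r,0\}.$$
This is the best payoff available to an agent who observes $Q$ and chooses between two actions with payoff vectors $0$ and $d$.

## 4 Nature's Problem

Let $\|\cdot\|$ be the Euclidean norm, and define the *length* of a joint experiment by
$$L(P)=\sum_{\mathbf y}\|P(\mathbf y)\|.$$
Since $L$ is continuous, it has a minimizer on $\mathcal P$. Fix one and call it $\overline P$. This choice does not involve the decision problem.

**Lemma 1.** *For every $d\in\mathbb R^2$,*
$$W(\overline P,d)=\max_{j}W(P_j,d).$$

*Proof.* Call a profile $\mathbf y$ with $\overline P(\mathbf y)\neq0$ *good* if $d\cdot\overline P(\mathbf y)>0$, and *bad* otherwise. Call a signal $s\in Y_j$ *inconclusive* if it is the $j$th coordinate of both a good and a bad profile. For each $j$,
$$W(P_j,d)=\sum_{s\in Y_j}\Big(\sum_{\mathbf y:\,y_j=s}d\cdot\overline P(\mathbf y)\Big)^+\le W(\overline P,d), \tag{1}$$
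with equality if source $j$ has no inconclusive signal. It suffices to show that some source has none.

Suppose instead that every source $j$ has an inconclusive signal $s_j$, occurring in a good profile $\mathbf g^j$ and a bad profile $\mathbf b^j$. Put $\mathbf s=(s_1,\dots,s_m)$.

Order the nonzero vectors of $\mathbb R^2_+$ by angle. The vectors of the good profiles all lie strictly to one side of those of the bad profiles. Choose $\mathbf g$ among the $\mathbf g^j$ and $\mathbf b$ among the $\mathbf b^j$ so that the angle between $\overline P(\mathbf g)$ and $\overline P(\mathbf b)$ is smallest. These two vectors are not parallel, and both lie weakly between $\overline P(\mathbf g^j)$ and $\overline P(\mathbf b^j)$ for every $j$. Hence, for $\mathbf x\in\{\mathbf g,\mathbf b\}$ and every $j$,
$$\overline P(\mathbf x)=\lambda_j^{\mathbf x}\,\overline P(\mathbf g^j)+\mu_j^{\mathbf x}\,\overline P(\mathbf b^j)
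\qquad\text{for some }\lambda_j^{\mathbf x},\mu_j^{\mathbf x}\ge0. \tag{2}$$

Now draw a profile from $\overline P$ and alter it at random, without looking at the state. For each $\mathbf x\in\{\mathbf g,\mathbf b\}$, use the following moves.

- **Pool.** If the draw is $\mathbf x$, replace it by $\mathbf s$ with probability $\varepsilon$.
- **Repair source $j$**, for each $j$. If the draw is $\mathbf g^j$, change its $j$th coordinate from $s_j$ to $x_j$ with probability $\varepsilon\lambda_j^{\mathbf x}$. If the draw is $\mathbf b^j$, do the same with probability $\varepsilon\mu_j^{\mathbf x}$.

Moves that apply to the same draw are mutually exclusive, and with the remaining probability the draw is left alone. This is possible for small $\varepsilon>0$. Let $\kappa(\mathbf z|\mathbf y)$ be the probability that $\mathbf y$ becomes $\mathbf z$. The resulting experiment is $P'(\mathbf z)=\sum_{\mathbf y}\kappa(\mathbf z|\mathbf y)\overline P(\mathbf y)$.

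In the $j$th marginal, pooling transfers the vector $\varepsilon\overline P(\mathbf x)$ from signal $x_j$ to signal $s_j$. By (2), the repair of source $j$ transfers the same vector back. The other repairs do not touch coordinate $j$. Thus $P'\in\mathcal P$. But
$$L(P')=\sum_{\mathbf z}\Big\|\sum_{\mathbf y}\kappa(\mathbf z|\mathbf y)\overline P(\mathbf y)\Big\|
<\sum_{\mathbf z}\sum_{\mathbf y}\kappa(\mathbf z|\mathbf y)\,\|\overline P(\mathbf y)\|=L(\overline P).$$
The triangle inequality is strict at $\mathbf z=\mathbf s$, where the nonparallel vectors $\overline P(\mathbf g)$ and $\overline P(\mathbf b)$ both have weight at least $\varepsilon$. This contradicts the choice of $\overline P$. $\square$

## 5 Binary Action Decision Problems

A *best-source strategy* selects a source with the highest value $V(P_j)$ and responds optimally to its signal alone.

**Theorem 1 (DIL).** *With two states and two actions, every best-source strategy is robustly optimal, and*
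$$V(P_1,\dots,P_m)=\max_jV(P_j).$$

*Proof.* Normalize the two payoff vectors to $0$ and $d$, so that $V(P_j)=W(P_j,d)$. A best-source strategy earns $\max_jW(P_j,d)$ against every joint experiment. Against $\overline P$, no strategy earns more than $W(\overline P,d)$. By Lemma 1 the two numbers are equal. $\square$

## 6 General Decision Problems

### 6.1 An Example

In Example 1 of DIL, an investor may buy either or both of two assets, with payoff vectors $(2,-1)$ and $(-1,2)$. The table shows a joint experiment, with the two sources in its margins.

| | $y_2=1$ | $y_2=0$ | $P_1$ |
|---|---|---|---|
| $y_1=1$ | $(0.4,\,0.4)$ | $(0.5,\,0.1)$ | $(0.9,\,0.5)$ |
| $y_1=0$ | $(0.1,\,0.5)$ | $(0,\,0)$ | $(0.1,\,0.5)$ |
| $P_2$ | $(0.5,\,0.9)$ | $(0.5,\,0.1)$ | |

The first asset is worth buying exactly in the first row, and the second exactly in the first column. So one joint experiment makes a different source decisive for each purchase. Following those sources earns $1.3+1.3$ under every correlation, and against this table no strategy earns more. The general proof has the same form.

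### 6.2 Canonical Decomposition

Delete, one at a time, actions that are weakly dominated by a mixture of the other remaining actions. Every action in $A$ is then weakly dominated by a mixture of the survivors. Label the survivors $a_1,\dots,a_n$ so that the payoff strictly increases in state 1, and hence strictly decreases in state 2. Normalize $u(a_1)=0$ and write
$$d_\ell=u(a_{\ell+1})-u(a_\ell)=\alpha_\ell\,(1,-t_\ell),\qquad \alpha_\ell,t_\ell>0,\quad \ell=1,\dots,n-1.$$
Then $u(a_k)=\sum_{\ell<k}d_\ell$. Moreover $t_1<\dots<t_{n-1}$. Indeed, if $t_\ell\ge t_{\ell+1}$, then $a_{\ell+1}$ would be weakly dominated by the mixture of $a_\ell$ and $a_{\ell+2}$ that matches its payoff in state 1.

**Definition 1 (DIL).** The *canonical decomposition* consists of $n-1$ binary problems. In problem $\ell$, action $0$ pays $0$ and action $1$ pays $d_\ell$.

The value of source $j$ in problem $\ell$ is $W(P_j,d_\ell)$. A strategy for problem $\ell$ is identified with the probability of action $1$ at each profile. The next lemma turns any list of such probabilities into an action of the original problem.

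**Lemma 2.** *For every $x\in[0,1]^{n-1}$, some $\gamma\in\Delta(A)$ satisfies $u(\gamma)\ge\sum_\ell x_\ell d_\ell$.*

*Proof.* If $n=1$, take $a_1$. Otherwise choose $k$ and $z=(1,\dots,1,z_k,0,\dots,0)\in[0,1]^{n-1}$ with $\sum_\ell z_\ell\alpha_\ell=\sum_\ell x_\ell\alpha_\ell$. Let $\gamma$ play $a_{k+1}$ with probability $z_k$ and $a_k$ otherwise, so that $u(\gamma)=\sum_\ell z_\ell d_\ell$. The difference $u(\gamma)-\sum_\ell x_\ell d_\ell$ is zero in state 1. In state 2 it is
$$-\sum_\ell(z_\ell-x_\ell)\alpha_\ell t_\ell=\sum_\ell\alpha_\ell(z_\ell-x_\ell)(t_k-t_\ell).$$
The factors $z_\ell-x_\ell$ and $t_k-t_\ell$ are both nonnegative for $\ell<k$ and both nonpositive for $\ell>k$, so this sum is nonnegative. $\square$

**Theorem 2 (DIL).** *Consider a decision problem with two states and finitely many actions, normalized as above. For each $\ell$, let $\sigma_\ell^*:\mathbf Y\to[0,1]$ be any robustly optimal strategy for problem $\ell$ of the canonical decomposition.*

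1. *The agent's value is*
$$V(P_1,\dots,P_m)=\sum_{\ell=1}^{n-1}\max_jW(P_j,d_\ell).$$
2. *There is a strategy $\sigma^*:\mathbf Y\to\Delta(A)$ with*
$$u(\sigma^*(\mathbf y))\ge\sum_{\ell=1}^{n-1}\sigma_\ell^*(\mathbf y)\,d_\ell\qquad\text{for all }\mathbf y, \tag{3}$$
*and every strategy satisfying (3) is robustly optimal.*

*Proof.* Let $M=\sum_\ell\max_jW(P_j,d_\ell)$. Each $u(a_k)$ is a partial sum of the $d_\ell$. So, by Lemma 1, every strategy $\sigma$ satisfies
$$U(\sigma,\overline P)\le\sum_{\mathbf y}\max_k\,u(a_k)\cdot\overline P(\mathbf y)
\le\sum_{\mathbf y}\sum_\ell\big(d_\ell\cdot\overline P(\mathbf y)\big)^+=M.$$
Lemma 2, applied at each profile, gives a strategy satisfying (3). For any such $\sigma^*$ and any $P\in\mathcal P$,
$$U(\sigma^*,P)\ge\sum_\ell\sum_{\mathbf y}\sigma_\ell^*(\mathbf y)\,d_\ell\cdot P(\mathbf y)\ge M,$$
because $\sigma_\ell^*$ guarantees $\max_jW(P_j,d_\ell)$ in problem $\ell$ by Theorem 1. Hence the value is $M$ and $\sigma^*$ attains it. $\square$

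DIL's two corollaries can be read off part 1. If $n\ge2$, some set of at most $n-1$ sources attains the value. If $m\ge2$, removing a source lowers the value exactly when that source is the unique best one for some $\ell$.

## 7 Extensions and Discussions

### 7.1 Uniqueness

The 2026 revision of DIL adds the following statement to Theorem 1, with a separate proof based on polytope decomposition and optimal transport duality. It too follows from Lemma 1.

**Proposition 1.** *Suppose there are two states and two actions, every signal of every source has positive probability in both states, and exactly one source maximizes $V(P_j)$. Then every robustly optimal strategy is a best-source strategy.*

*Proof.* See Appendix A.1. $\square$

### 7.2 The Blackwell order

An experiment $R$ is a *garbling* of $Q$ if $R(r)=\sum_z\kappa(r|z)Q(z)$ for some stochastic matrix $\kappa$. The results of Blackwell [1953] and Bertschinger and Rauh [2014] that underlie the original proof can be recovered from Lemma 1.

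**Proposition 2.** *For finite experiments on two states:*

1. *$R$ is a garbling of $Q$ if and only if $W(R,d)\le W(Q,d)$ for all $d\in\mathbb R^2$.*
2. *$\overline P$ is a Blackwell supremum of the sources. That is, each $P_j$ is a garbling of $\overline P$, and $\overline P$ is a garbling of every experiment of which all the $P_j$ are garblings.*

*Proof.* See Appendix A.2. $\square$

### 7.3 General state space

Lemma 1 uses the restriction to two states in (2). In the plane, vectors are ordered by angle, so there is an innermost pair of a good and a bad profile. The restriction cannot be dropped, since Example 3 of DIL shows that Theorem 1 fails with three states. Their extensions to general state spaces and to large samples are not treated here.

## A Appendix

### A.1 Proof of Proposition 1

*Proof.* The case $m=1$ is immediate, so let $m\ge2$ and let source 1 be the best. The sources do not all have the same value, so neither action weakly dominates the other. We may therefore take the payoff vectors to be $0$ and $d=(\alpha,-\beta)$ with $\alpha,\beta>0$. Put $v=W(P_1,d)$.

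Let $\sigma:\mathbf Y\to[0,1]$ be robustly optimal, and let $\underline\sigma(s)$ and $\overline\sigma(s)$ be its minimum and maximum over profiles with $y_1=s$. Define an experiment $R$ on $\mathbf Y$ by drawing $s$ from $P_1$ and completing it to a profile that attains $\underline\sigma(s)$ in state 1 and $\overline\sigma(s)$ in state 2. Denote the marginals of $R$ by $R_j$, and set
$$Q_j=\frac{P_j-\varepsilon R_j}{1-\varepsilon}.$$
Then $Q_1=P_1$. For small $\varepsilon>0$, full support makes every $Q_j$ an experiment, and continuity gives $W(Q_j,d)<v$ for $j\neq1$.

Lemma 1 provides $\overline Q\in\mathcal P(Q_1,\dots,Q_m)$ with $W(\overline Q,d)=v$. The mixture $(1-\varepsilon)\overline Q+\varepsilon R$ belongs to $\mathcal P(P_1,\dots,P_m)$, and $\sigma$ guarantees $v$ by Theorem 1. Thus $v\le(1-\varepsilon)v+\varepsilon U(\sigma,R)$, which gives
$$v\le U(\sigma,R)=\sum_s\underline\sigma(s)\,d\cdot P_1(s)-\beta\sum_sP_1(s|2)\big(\overline\sigma(s)-\underline\sigma(s)\big).$$
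The first sum is at most $v$ and the second is nonnegative. So the first equals $v$ and the second vanishes. By full support, $\overline\sigma=\underline\sigma$. Hence $\sigma$ depends only on $y_1$ and responds optimally to it. $\square$

### A.2 Proof of Proposition 2

*Proof.* For part 1, garbling cannot raise $W$, because the positive part is sublinear. Conversely, suppose $W(R,d)\le W(Q,d)$ for all $d$. Lemma 1 gives $S\in\mathcal P(Q,R)$ with $W(S,d)=W(Q,d)$ for all $d$.

Fix a signal $z$ of $Q$. If two vectors $S(z,r)$ and $S(z,r')$ were linearly independent, some $d$ would have a positive inner product with one and a negative inner product with the other. The inequality $W(Q,d)\le W(S,d)$, derived as in (1), would then be strict. So all the vectors $S(z,r)$ are nonnegative multiples of their sum $Q(z)$. We can therefore write $S(z,r)=\kappa(r|z)Q(z)$ with $\kappa(\cdot|z)$ a probability distribution, chosen arbitrarily if $Q(z)=0$. Summing over $z$ shows that $R$ is a garbling of $Q$.

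For part 2, projection onto coordinate $j$ garbles $\overline P$ into $P_j$. If every $P_j$ is a garbling of $Q$, then $W(\overline P,d)=\max_jW(P_j,d)\le W(Q,d)$ for all $d$. By part 1, $\overline P$ is a garbling of $Q$. $\square$
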